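# Defects determine the minimax rates of scalar on direction-valued image regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diffusion tensor imaging (DTI) studies regress an outcome on an image of directions. Existing convergence rates for such models assume the spectrum of the predictor covariance. Here we derive it. The directions are the normalized values of a smooth random $\mathbb R^q$-valued field on $[0,1]^d$, or the principal axes of a smooth random field of symmetric $3\times3$ matrices. The field must contain a random offset and tilt with a positive density and satisfy moment conditions, but it need not be Gaussian or stationary. We determine, up to constants, the variance of every spatially additive functional of the direction image. The answer is governed by the codimension $m$ of the set where the direction is undefined, which is $q$ for vectors and $2$ for tensors.

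For fully observed images, Gaussian errors and Sobolev smoothness $\alpha$ with $(2\alpha+d)^2>m(d+m)$, the minimax $L_2$ rate in the usual linear models is $n^{-\alpha/(2\alpha+2d+m)}$. A fully nonparametric dependence on the direction has the same rate for vectors, and replaces $n$ by $n/\log n$ for tensors. For smooth features, known error variance and coefficients supported in the interior, the soft-thresholded Gaussian process posterior with thresholds of order at most $n^{-1/2}$ attains the linear-model rate adaptively, up to logarithms.

**Keywords:** Diffusion tensor imaging, Directional data, Ill-posedness, Minimax rate, Posterior contraction, Scalar on image regression.

## 1 Introduction

Some imaging markers record a direction at each location. The leading example is the principal diffusion direction in DTI, which is the first eigenvector of the diffusion tensor. Roy and Lan (2022) regress a cognitive score on this image, using a prior that soft-thresholds the norm of a vector-valued Gaussian process. They also fit a model that is nonparametric in the direction and find that it predicts much better. They leave its theory open, and they suggest that better control of the predictor process is the way to stronger results.

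Three questions arise: 1) how much information does a smooth image of directions carry about fine spatial features of the regression effect, 2) what is the best possible rate of estimation, and 3) how much is lost by dropping linearity?

The available theory settles the first question by assumption. Kang, Reich and Staicu (2018) bound the eigenvalues of the voxel covariance matrix away from zero and infinity. This excludes a fixed smooth image observed on finer and finer grids. Roy and Lan (2022) derive the rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms, from such a bound on the sample covariance. That matrix has rank at most $n$, so the bound fails when there are more voxels than subjects. In functional linear regression, sharp rates are known once a decay of eigenvalues is postulated (Hall and Horowitz, 2007; Cardot and Johannes, 2010; Cai and Yuan, 2012). For infinitely smooth predictors the decay is faster than any power, and no polynomial rate of estimation is possible over a Sobolev ball.

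The nonparametric model is a version of the continuously additive model (Müller, Wu and Yao, 2013; McLean et al., 2014). For real-valued curves, Wang and Ruppert (2015) obtain the optimal prediction rate under an assumed eigenvalue decay. They ask when the regression surface itself can be estimated consistently.

Direction images behave differently from ordinary smooth predictors. A direction is undefined where a vector vanishes or where the two leading eigenvalues of a tensor meet. We call such points *defects*. Near a defect the direction turns quickly, however smooth the underlying field is.

Physicists know that defects of codimension $m$ give the structure factor of an ordered medium a tail $|\xi|^{-d-m}$. This is the generalized Porod law (Bray and Puri, 1991; Bray, 1994; see Zapotocky and Goldbart, 1998, for nematics), and it suggested our exponent. It describes the asymptotic response to a single plane wave. Regression needs a two-sided inequality for all coefficient functions at once, without stationarity. The nonparametric model also needs this inequality uniformly over all functions of the direction.

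Under a nondegeneracy condition on the underlying smooth field (Assumption 1), our contributions are a) this inequality, with the exact joint dependence on spatial and angular frequency; b) matching minimax bounds for the linear and nonparametric models when $(2\alpha+d)^2>m(d+m)$; and c) adaptive posterior contraction for the prior of Roy and Lan with small thresholds, smooth features and coefficients supported in the interior. For three-dimensional DTI the exponent is $\alpha/(2\alpha+8)$ in both models.

Section 2 sets up the models, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Modeling framework

### 2.1 Direction-valued images

Let $\mathcal B=[0,1]^d$, and let $\mathbb S$ be the unit sphere of $\mathbb R^q$ with its uniform probability measure. Each subject has a random field $X$ with values in a Euclidean space $\mathcal X$ of dimension $N$. The predictor is $D(v)=\Phi(X(v))$. We treat two cases together.

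* **Vector case.** Here $\mathcal X=\mathbb R^q$ with $q\ge2$, and $\Phi(x)=x/|x|$. Put $\gamma(x)=|x|$, $m=q$ and $\mathcal L=\{1,2,3,\dots\}$.
* **Tensor case.** Here $q=3$, $\mathcal X$ is the space of symmetric $3\times3$ matrices with the Frobenius norm, and $\Phi(x)$ is the leading unit eigenvector. Its sign is arbitrary, so all functions on $\mathbb S$ are taken to be even. Let $\gamma(x)$ be the gap between the two largest eigenvalues, $m=2$ and $\mathcal L=\{2,4,6,\dots\}$.

In both cases $\{\gamma=0\}$ has codimension $m$. For tensors this is the rule of von Neumann and Wigner (1929). In DTI one may take $X$ to be the matrix logarithm of the diffusion tensor, which has the same principal axis.

### 2.2 Nonparametric and linear models

We observe $n$ independent copies of $(y,D)$, where
$$
y=\mu+Tf+e,\qquad Tf=\int_{\mathcal B}f(v,D(v))\,dv,\tag{1}
$$
and $e\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $D$.

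Let $\{Y_{\ell j}\}_j$ be a real orthonormal basis of the spherical harmonics of degree $\ell$. It has of the order of $\ell^{q-2}$ elements. In the *nonparametric model*, $f\in L_2(\mathcal B\times\mathbb S)$ is centered so that $\int f(v,u)\,du=0$. Thus
$$
f(v,u)=\sum_{\ell\in\mathcal L}\sum_jf_{\ell j}(v)Y_{\ell j}(u).
$$

In the *linear model*, $f(v,u)=b(u)^T\beta(v)$ for a known bounded feature map $b:\mathbb S\to\mathbb R^K$, and we write $T_b\beta$ for $Tf$. We always assume that no nontrivial linear combination of the components of $b$ is almost everywhere constant.

Call a function $h$ on $\mathbb S$ *regular* if $\sum_{\ell,j}\ell^m\langle h,Y_{\ell j}\rangle^2<\infty$. Smooth features are regular. Examples are $b(u)=u$ for vectors and five independent entries of $uu^T-I/3$ for tensors. An eigenvector with a sign convention corresponds to $b(u)=\mathrm{sgn}(u_3)u$. This map is discontinuous, but its third component $|u_3|$ is regular in the tensor case.

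## 3 Theoretical support

*Notations:* We write $\|\cdot\|$ for $L_2$ norms, $H^t$ for Sobolev spaces and $\hat h$ for the unitary Fourier transform. Functions on $\mathcal B$ are extended by zero when we take Fourier transforms or Sobolev norms of negative order. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$$s=(d+m)/2.$$
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

### 3.1 Predictor process

**Assumption 1 (Random offset and tilt).** On $[-1,2]^d$ we have $X(v)=A(v)+\sum_{j=0}^d\phi_j(v)Z_j$, where:

1. The $\phi_j$ are deterministic real $C^\infty$ functions, $\phi_0>0$, and $\psi=(\phi_1,\dots,\phi_d)/\phi_0$ is injective with invertible Jacobian.
2. $A$ is a random $C^\infty$ field, and each of its $C^k$ norms has finite moments of all orders.
3. Given $A$, the vector $Z=(Z_0,\dots,Z_d)\in\mathcal X^{d+1}$ has a continuous, strictly positive density bounded by $C\langle z\rangle^{-N(d+1)-1}$, with $C$ nonrandom.

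The simplest example is a smooth anatomy $A$ plus an independent Gaussian affine function. Standard Gaussian models are also covered, including the squared exponential kernel.

**Lemma 1.** *Let $X$ be Gaussian with a $C^\infty$ mean and covariance $\kappa\otimes\Sigma$. If $\Sigma$ is positive definite and $\kappa\neq0$ is a stationary $C^\infty$ kernel with a spectral density, then Assumption 1 holds.*

Our main result identifies the norm in which the data see $f$. Define
$$
\|f\|_*^2=\sum_{\ell\in\mathcal L}\sum_j\int_{\mathbb R^d}\frac{\ell^m}{(\ell+|\xi|)^{d+m}}\,|\hat f_{\ell j}(\xi)|^2\,d\xi .
$$

**Theorem 1 (Exact ill-posedness).** *Under Assumption 1 there are $0<c<C<\infty$ such that every centered $f\in L_2(\mathcal B\times\mathbb S)$ satisfies*
$$
c\|f\|_*^2\le \mathrm{Var}(Tf)\le\mathbb E(Tf)^2\le C\|f\|_*^2 .
$$

In particular, the nonparametric model is identifiable. The law of $X$ affects only the constants. The theorem also covers $m>d$, where a typical image has no defect and the information comes from near misses.

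**Corollary 1.** *Under Assumption 1, the linear model satisfies*
$$
\|\beta\|_{H^{-s}}^2\lesssim\mathrm{Var}(T_b\beta)\le\mathbb E(T_b\beta)^2\lesssim\|\beta\|^2_{H^{-d/2}} .
$$
*If all components of $b$ are regular, the last norm can be replaced by $\|\beta\|_{H^{-s}}$.*

**Remark 1.** Defects or near misses are needed. Suppose, in place of Assumption 1, that $X$ satisfies the smoothness and moment conditions imposed on $A$, and that $\gamma(X)\ge c>0$ almost surely on some ball in $\mathcal B$. Let $b$ be smooth. Take $\beta(v)=J^{-\alpha}\theta(v)\cos(Jv_1)$, with $\theta$ a fixed smooth $\mathbb R^K$-valued bump in that ball. Then $\|\beta\|_{H^\alpha}\lesssim1$ and $\|\beta\|\asymp J^{-\alpha}$. Integration by parts gives $\mathbb E(T_b\beta)^2=O(J^{-k})$ for every $k$. For any $\varepsilon>0$ and $J=n^\varepsilon$, the Kullback–Leibler divergence between the samples under $\beta$ and under $0$ tends to zero. So no polynomial rate is possible. The same argument applies to linear regression on the smooth field $X$ itself.

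### 3.2 Minimax rates

Let $\mathcal F_\alpha$ be the set of centered $f$ with
$$\sum_{\ell,j}\big(\|f_{\ell j}\|^2_{H^\alpha(\mathcal B)}+\ell^{2\alpha}\|f_{\ell j}\|^2\big)\le1.$$
This is a Sobolev ball of order $\alpha$ on $\mathcal B\times\mathbb S$. The suprema below also run over $\mu\in\mathbb R$.

**Theorem 2 (Minimax rates).** *Let Assumption 1 hold, and let $\alpha>0$ satisfy $(2\alpha+d)^2>m(d+m)$.*

*(a) If some nontrivial linear combination of the components of $b$ is regular, then*
$$
\inf_{\beta_n}\sup_{\|\beta\|_{H^\alpha(\mathcal B)}\le1}\mathbb E\|\beta_n-\beta\|^2\asymp n^{-2\alpha/(2\alpha+2d+m)} .
$$

*(b) In the nonparametric model,*
$$
\inf_{f_n}\sup_{f\in\mathcal F_\alpha}\mathbb E\|f_n-f\|^2\asymp
\begin{cases}
n^{-2\alpha/(2\alpha+2d+q)}&\text{in the vector case},\\[2pt]
(n/\log n)^{-2\alpha/(2\alpha+2d+2)}&\text{in the tensor case}.
\end{cases}
$$

*The infima are over all estimators. The lower bounds hold for every $\alpha>0$. The upper bounds are attained without knowledge of the law of $X$.*

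For three-dimensional DTI, the condition on $\alpha$ holds whenever $\alpha\ge0.1$.

**Remark 2.** The nonparametric model adds $q-1$ variables to the unknown function without changing the exponent. By Theorem 1, at spatial frequency $J\ge\ell$, a harmonic of degree $\ell$ is observed with $\ell^m$ times the precision of a low-degree one. The total cost of the extra harmonics is therefore the factor
$$
\omega_J=\sum_{\ell\in\mathcal L,\ \ell\le J}\ell^{q-2-m}.\tag{2}
$$
This is bounded for vectors and of order $\log J$ for tensors.

### 3.3 Posterior contraction

Let $h_\lambda(x)=(1-\lambda/|x|)_+x$. We use the single-group soft-thresholded prior of Roy and Lan (2022) in the linear model, with $\sigma$ known.

**Assumption 2 (Prior).** We set $\beta=h_\lambda(\tilde\beta)$. Given $a$, the components of $\tilde\beta$ are independent centered Gaussian processes with kernel $\exp(-a^2|v-v'|^2)$, and $a^d$ has a gamma distribution. Independently, $\mu$ is normal and $\lambda\sim\mathrm{Unif}(0,R_n)$, where $\sup_nR_n<\infty$.

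Write $r=\mu+T_b\beta$, let a subscript $0$ denote true values, and put
$$
\epsilon_n=n^{-\alpha/(2\alpha+2d+m)},\qquad \epsilon_n'=n^{-(\alpha+s)/(2\alpha+2d+m)} .
$$

**Theorem 3 (Adaptive contraction).** *Let Assumptions 1 and 2 hold, and let all components of $b$ be regular. Suppose $\beta_0\in H^\alpha(\mathbb R^d)$ for some $\alpha>0$, with support in the interior of $\mathcal B$. Then, for some $C$, the posterior probability of*
$$
\{\mathbb E(r-r_0)^2\}^{1/2}\le(\log n)^C\epsilon_n'\quad\text{and}\quad\|\beta-\beta_0\|\le(\log n)^C(\epsilon_n+\lambda)
$$
*tends to one in probability. Here the expectation is over a new image.*

The prediction rate is optimal up to logarithms, as shown at the end of the proof of Theorem 2. If $R_n\lesssim n^{-1/2}$, so is the estimation rate. The prior does not depend on $\alpha$ or on the law of $X$.

### 3.4 Result for multi-group

Suppose there are finitely many groups, of sizes $n_g$, each satisfying the conditions of Theorem 2(a) with its own image law. Apply the estimator to each group. The estimates $\beta_{n,g}$ lie in the unit ball of $L_2$, so the Cauchy–Schwarz inequality gives
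$$
\mathbb E\int_{\mathcal B}\big|\beta_{n,g}^T\beta_{n,g'}-\beta_g^T\beta_{g'}\big|\,dv\lesssim\min(n_g,n_{g'})^{-\alpha/(2\alpha+2d+m)} .
$$
These are the inner products through which Roy and Lan define similar effects across groups.

## 4 Discussion

Regions where the principal direction is ambiguous, as at fiber crossings, are often treated as a nuisance. Theorem 1 and Remark 1 show that, for smooth images, they are what makes a polynomial rate possible. Theorem 2 shows that assuming linearity in the direction saves at most a logarithm.

The results have limits. The constants depend on the law of the field and can be poor in a tract where small eigenvalue gaps are rare. We treat fully observed images, so (1) is the limit of an average over $p$ voxels. The $p^{-1/2}$ scaling of Kang et al. (2018) and Roy and Lan (2022) is a different regime. Theorem 3 concerns one group and a fixed feature map. It makes no claim about the exact zero set of a posterior draw, and for a fixed threshold range it establishes optimality only for prediction.

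# Supplementary materials

Section S1 computes the Fourier spectrum of a spherical harmonic composed with $\Phi$. Section S2 transfers that spectrum from the value space to the image domain by averaging over offsets and tilts. Section S3 proves the results of Section 3.

## S1 Spectrum of the direction map

A *radial cutoff* is a radial $\chi\in C_c^\infty(\mathcal X)$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le5\}$. Constants may depend on $\chi$.

The group $O(q)$ acts isometrically on $\mathcal X$, by $x\mapsto Ox$ or $x\mapsto OxO^T$. The map $\Phi$ is equivariant, and $\gamma$ is invariant and Lipschitz. We use three facts.

* **(G1)** For invariant $\theta\ge0$, we have $\int\theta\,(h\circ\Phi)\,dx=\int\theta\,dx\int_{\mathbb S}h$.
* **(G2)** The set $\{x\in\operatorname{supp}\chi:\gamma(x)\le r\}$ has volume $\lesssim r^m$.
* **(G3)** For smooth $h$, we have $|\nabla^k(h\circ\Phi)|\lesssim\gamma^{-k}\sum_{i\le k}|\nabla^ih|\circ\Phi$.

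Fact (G1) follows by averaging over the group. The other two are immediate for vectors. For tensors, (G2) follows from Weyl's integration formula: under Lebesgue measure the ordered eigenvalues have density proportional to the product of their three differences. Fact (G3) follows from Cauchy's estimates, since the leading eigenprojector is analytic and bounded on the complex ball of radius $\gamma(x)/4$ around $x$.

Let $Y$ be a harmonic of degree $\ell\in\mathcal L$ with $\|Y\|=1$, and put $g=\chi\,(Y\circ\Phi)$. Let $\nu_\ell$ be the image of the measure $|\hat g(\eta)|^2d\eta$ under $\eta\mapsto|\eta|$. By (G1), its total mass is $\|\chi\|^2$.

The spaces of harmonics are inequivalent irreducible representations of $O(q)$, and radial Fourier multipliers commute with the action. By Schur's lemma, $\nu_\ell$ does not depend on $Y$ and all cross terms vanish. Hence, for $F(v,x)=f(v,\Phi(x))$ and any weight $W\ge0$,
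$$
\iint W(\xi,|\eta|)\,|\widehat{\chi F}(\xi,\eta)|^2d\xi\,d\eta=\sum_{\ell,j}\int|\hat f_{\ell j}(\xi)|^2\int W(\xi,\rho)\,d\nu_\ell(\rho)\,d\xi .\tag{3}
$$

**Lemma S1.** *Let $U$ be the unit ball of $\mathbb R^m$, let $k\ge2$ be even, and let $t\ge1$. Let $\varphi\in L_2(U)$ be homogeneous of degree zero, with components $\varphi_i$ of angular degree $i$. Every smooth $h$ satisfies*
$$
\|\varphi-h\|^2_{L_2(U)}+t^{-2k}\|\nabla^kh\|_{L_2(U)}^2\gtrsim\sum_{i\ge1}\min(1,i/t)^m\|\varphi_i\|_{L_2(U)}^2 .
$$

*Proof.* Both quadratic forms on the left are rotation invariant, so they split over angular degrees. We may therefore assume that $\varphi$ and $h$ have a single degree $i\ge1$. Put $r=\min(1,i/t)$, and let $\|\cdot\|_r$ be the $L_2$ norm on $rU$.

The Bramble–Hilbert lemma gives a polynomial $p$ of degree less than $k$ with
$$\|\nabla^j(h-p)\|_r\lesssim r^{k-j}\|\nabla^kh\|_r,\qquad j\le k.$$
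Projection onto angular degree $i$ contracts these seminorms. So we may assume that $p$ has angular degree $i$, which forces $p=0$ when $i\ge k$.

The angular Laplacian acts on $h-p$ with an eigenvalue of modulus $i(i+m-2)\ge i^2$. Applying its power $k/2$ gives
$$
i^k\|h-p\|_r\lesssim\sum_{j\le k}r^j\|\nabla^j(h-p)\|_r\lesssim r^k\|\nabla^kh\|_r .
$$
Thus $\|h-p\|_r\lesssim t^{-k}\|\nabla^kh\|_r$.

We also have $\|\varphi-p\|_r^2\gtrsim r^m\|\varphi\|_{L_2(U)}^2$. This is clear if $p=0$. For the finitely many $i<k$ it follows by scaling and finite dimensionality, because a nonconstant function that is homogeneous of degree zero is not a polynomial. The triangle inequality completes the proof. ∎

**Lemma S2.** *The following hold uniformly in $\ell\in\mathcal L$ and $t\ge\ell$.*

*(i) $\int\langle\rho\rangle^{-d}d\nu_\ell\lesssim\ell^{-d}$.*

*(ii) For each integer $k>m/2$, $\int\min(1,\rho/t)^{2k}d\nu_\ell\asymp(\ell/t)^m$.*

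*(iii) For some constant $C_1$, $\nu_\ell([t,C_1t])\gtrsim(\ell/t)^m$.*

*Proof.* (i) Consider the linear vector fields on $\mathcal X$ that generate the coordinate-plane rotations in $O(q)$. Let $\Lambda$ be minus the sum of their squares. The action commutes with the Fourier transform, so $\Lambda\hat g=\ell(\ell+q-2)\hat g$.

The operator $\Lambda^d$ has order $2d$ and polynomial coefficients of degree at most $2d$. Since $g$ has bounded support and bounded norm, each derivative of $\hat g$ is bounded in $L_2$ uniformly in $\ell$. Hence $\nu_\ell([0,\rho])\lesssim(\rho/\ell)^{4d}$ for $\rho\ge1$. Sum over dyadic $\rho\le\ell$, and use the total mass for $\rho>\ell$.

(ii) By Plancherel's theorem, the integral is comparable to
$$
\mathcal K=\inf_{h\in C_c^\infty}\big\{\|g-h\|^2+t^{-2k}\|\nabla^kh\|^2\big\}=\int\frac{\rho^{2k}}{t^{2k}+\rho^{2k}}\,d\nu_\ell .
$$

For the upper bound, put $r=\ell/t$. Mollifying the indicator of $\{\gamma\ge2r\}$ gives an invariant $\theta$ that vanishes on $\{\gamma\le r\}$, equals one on $\{\gamma\ge3r\}$, and satisfies $|\nabla^i\theta|\lesssim r^{-i}$. Take $h=\theta g$. By (G1)–(G3) and $\|\nabla^iY\|\lesssim\ell^i$,
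$$
\|g-h\|^2\lesssim r^m,\qquad\|\nabla^kh\|^2\lesssim\ell^{2k}\int_{\{\gamma\ge r\}\cap\operatorname{supp}\chi}\gamma^{-2k}\lesssim\ell^{2k}r^{m-2k}.
$$
Thus $\mathcal K\lesssim r^m$.

For the lower bound we may increase $k$ and assume it is even. In the vector case, Lemma S1 applies directly. In the tensor case, consider the flat discs
$$
x=O\begin{pmatrix}p_1+z_1&z_2&0\\z_2&p_1-z_1&0\\0&0&p_2\end{pmatrix}O^T,\qquad|z|\le1,
$$
indexed by $O\in O(3)$, $p_1\in[2,3]$ and $p_2\in[-1,0]$. They lie in $\{\chi=1\}$.

The image of $dO\,dp_1\,dp_2\,dz$ is invariant. Its eigenvalue density is proportional to $\gamma=2|z|$, on a region where the other two eigenvalue differences are at least one. By Weyl's formula, this image measure has a bounded Lebesgue density.

On each disc, $g$ equals
$$\varphi(\vartheta)=Y\big(O(\cos\tfrac\vartheta2,\sin\tfrac\vartheta2,0)^T\big),\qquad\vartheta=\arg z.$$
This is a trigonometric polynomial of degree at most $\ell/2\le t$. The right side of Lemma S1 is therefore a constant times $t^{-2}\int|\varphi'|^2d\vartheta$. The average of $|\varphi'(\vartheta)|^2$ over $O$ is $\|\nabla Y\|^2/8=\ell(\ell+1)/8$. Applying Lemma S1 to $h$ on each disc and integrating gives $\mathcal K\gtrsim(\ell/t)^2$.

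(iii) Consider the integral in (ii) with $k=m+1$. By the upper bound with $k=m$, the ranges $\rho<\varepsilon t$ and $\rho>t/\varepsilon$ contribute at most $C(\varepsilon^2+\varepsilon^m)(\ell/t)^m$. For a small fixed $\varepsilon$, the lower bound gives $\nu_\ell([\varepsilon t,t/\varepsilon])\gtrsim(\ell/t)^m$. Replace $t$ by $t/\varepsilon$. ∎

For $0<\delta\le1$ define
$$
\tau=\langle\delta\eta\rangle,\qquad w(\eta)=\Big(\frac{\delta\langle\eta\rangle}{\tau}\Big)^{2m}\le1,\qquad W_k(\xi,\eta)=w(\eta)\,\tau^{-d}\Big(1+\frac{|\xi|^2}{\tau^2}\Big)^{-k},
$$
and
$$
\|f\|_{(\delta)}^2=\sum_{\ell,j}\int\frac{(\delta\ell)^m}{(1+\delta\ell+|\xi|)^{d+m}}|\hat f_{\ell j}(\xi)|^2d\xi .
$$
Note that $\|f\|_{(1)}\asymp\|f\|_*$ and $\|f\|_{(\delta)}\ge\delta^{m/2}\|f\|_{(1)}$.

**Lemma S3.** *For each integer $k\ge d+m$, uniformly in $\delta$ and $f$,*
$$
\iint W_k|\widehat{\chi F}|^2\asymp\iint_{\delta|\eta|\ge1}W_k|\widehat{\chi F}|^2\asymp\|f\|_{(\delta)}^2 .
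$$

*Proof.* Fix $\xi$ and $\ell$. Put $P=1+\delta\ell+|\xi|$ and $t=P/\delta\ge\ell$. By (3), it suffices to compare $\int W_k\,d\nu_\ell$ with $P^{-d}(\ell/t)^m$.

On $[t,C_1t]$ we have $\delta\rho\ge1$ and $W_k\asymp P^{-d}$. Lemma S2(iii) gives both lower bounds.

For $\rho\ge t$ we have $W_k\le P^{-d}$, and Lemma S2(ii) bounds this part. For $\rho<t$ we have $\tau\lesssim P$, and
$$
W_k=(\delta\langle\rho\rangle)^{2m}\,\tau^{2k-d-2m}\,(\tau^2+|\xi|^2)^{-k}.\tag{4}
$$
If $\delta\ell\le1+|\xi|$, then $\tau^2+|\xi|^2\gtrsim P^2$. So $W_k\lesssim P^{-d}(\langle\rho\rangle/t)^{2m}$, and Lemma S2(ii) applies again. Otherwise $P\asymp\delta\ell$ and $t\asymp\ell$. In that case use $W_k\le(\delta\langle\rho\rangle)^{-d}$ and Lemma S2(i). ∎

## S2 Averaging over offsets and tilts

For $z=(z_0,z')\in\mathcal X\times\mathcal X^d$, write $z'v=\sum_{j=1}^dz_jv_j$ and
$$
G_A(z)=\int f\big(v,\Phi(A(v)+z_0+z'v)\big)\,dv .
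$$
The integral exists for almost every $z$, because $F$ is locally square integrable.

**Proposition S1.** *Fix a ball $\Omega\subset\mathbb R^d$. There are $k_*$ and $R$ such that, uniformly over deterministic $A$ with $\|A\|_{C^{k_*}(\mathbb R^d)}\le1$ and centered $f\in L_2(\Omega\times\mathbb S)$,*
$$
\int_{|z|\le1}G_A^2\,dz\lesssim\|f\|_*^2\lesssim\inf_{\mu\in\mathbb R}\int_{|z|\le R}(G_A-\mu)^2dz .
$$

*Proof.* Fix $k=d+m$. For $\tau\ge1$ put $\|h\|^2_{t,\tau}=\int(1+|\xi|^2/\tau^2)^t|\hat h|^2$.

Let $L\ge1$ and $0<\delta\le1$. Let $\mathbb E'$ denote the average over independent $z_1,\dots,z_d$, each uniform on the ball of radius $L$ in $\mathcal X$. Put $S(v)=\delta(A(v)+z'v)$. For $H\in L_2(\Omega\times\mathcal X)$ and for functions $V(z_0,z')$, define
$$
\mathcal RH(z_0,z')=\int H(v,z_0+S(v))\,dv,\qquad[V]^2=\mathbb E'\int w(\eta)|\hat V(\eta,z')|^2d\eta ,
$$
where $\hat V$ is the transform in $z_0$. Since $w\le1$, we have $[V]^2\le\mathbb E'\int|V|^2dz_0$.

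*Step 1: a Fourier slice identity.* This step follows the usual analysis of the Radon transform (Natterer, 1986). Let $H_\eta(v)$ be the transform of $H$ in its second variable, and put $h_\eta=e^{i\delta\eta\cdot A}H_\eta$. Then
$$
\widehat{\mathcal RH}(\eta,z')=(2\pi)^{d/2}\hat h_\eta(\zeta),\qquad\zeta=-\delta(\eta\cdot z_j)_{j=1}^d .
$$

For $j\le k+1$, the derivatives of order $j$ of $e^{\pm i\delta\eta\cdot A}$ are $O(\tau^j)$. By Leibniz's rule and duality, $\|h_\eta\|_{-j,\tau}\asymp\|H_\eta\|_{-j,\tau}$ for $j=k$ and $j=k+1$, uniformly in $\delta$ and $\eta$.

The coordinates of $\zeta/(\delta L|\eta|)$ are independent, with density proportional to $(1-x^2)_+^{(N-1)/2}$. It follows that
$$\mathbb E'|\hat h_\eta(\zeta)|^2\le C_L\tau^{-d}\|h_\eta\|^2_{-k,\tau}$$
when $\delta|\eta|\ge1$. The same bound holds when $\delta|\eta|<1$. In that case $\tau\asymp1$, and $\hat h_\eta(\zeta)$ is the pairing of $h_\eta$ with a cutoff plane wave of frequency $O(L)$. Therefore
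$$
[\mathcal RH]^2\le C_L\iint W_k|\hat H|^2 .\tag{5}
$$

When $\delta|\eta|\ge1$, the density of $\zeta$ is at least $c(L\tau)^{-d}$ on $\{|\xi|\le L\tau/3\}$. Moreover,
$$
\int_{|\xi|\le L\tau/3}|\hat h_\eta|^2\ge\|h_\eta\|^2_{-k-1,\tau}-9L^{-2}\|h_\eta\|_{-k,\tau}^2 .
$$
Hence, with $c$ and $C$ independent of $L$ and $\delta$,
$$
[\mathcal RH]^2\ge L^{-d}\Big\{c\iint_{\delta|\eta|\ge1}W_{k+1}|\hat H|^2-CL^{-2}\iint W_k|\hat H|^2\Big\}.\tag{6}
$$

*Step 2: the upper bound.* Take $\delta=L=1$ and a radial cutoff equal to one on a sufficiently large ball. Then $w=1$, and $G_A=\mathcal R(\chi F)$ on $\{|z|\le1\}$. Apply (5) and Lemma S3.

*Step 3: choice of $L$.* Fix a radial cutoff $\chi$. By (6) and Lemma S3, we can fix $L$ so large that
$$
[\mathcal R(\chi F)]\ge c\|f\|_{(\delta)}\quad\text{for all }\delta\in(0,1].\tag{7}
$$
From now on constants may depend on $L$, but not on $\delta$.

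*Step 4: moving the cutoff to the offset.* Put $G=\mathcal RF$. Since $\Phi$ is invariant under positive scaling, $G(z_0,z')=G_A(z_0/\delta,z')$.

Take $\delta$ so small that $|S|\le1$ on $\Omega$. Let $\tilde\chi$ be a radial cutoff equal to one within unit distance of $\operatorname{supp}\chi$. Then
$$
\chi(z_0)G=\mathcal R(\chi F)+\mathcal R(\Xi\tilde\chi F),\qquad\Xi(v,x,z')=\chi(x-S(v))-\chi(x).
$$
After multiplication by a fixed cutoff in $(v,z')$, equal to one on the range in use, $\Xi$ has bounded support and $C^{k_*}$ norm $O(\delta)$. Expand it by Fourier inversion in all its variables. A plane wave in $z'$ does not change $[\,\cdot\,]$. A plane wave in $(v,x)$ translates $\widehat{\tilde\chi F}$.

By (4) and Peetre's inequality, there is $k'$ such that, uniformly in $\delta$,
$$W_k(\xi+\xi',\eta+\eta')\lesssim(1+|\xi'|+|\eta'|)^{2k'}W_k(\xi,\eta).$$
Minkowski's inequality, (5) and Lemma S3 now give
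$$
[\mathcal R(\Xi\tilde\chi F)]\lesssim\|f\|_{(\delta)}\int(1+|\xi'|+|\eta'|)^{k'}|\hat\Xi|\lesssim\delta\|f\|_{(\delta)},\tag{8}
$$
provided $k_*$ is large enough in terms of $d$ and $N$.

*Step 5: removing the mean.* The quantity $\mathbb E'\int\chi^2(G-\mu)^2dz_0$ is minimized at
$$
\bar\mu=\|\chi\|^{-2}\,\mathbb E'\iint(\tilde\chi F)(v,x)\,\chi^2(x-S(v))\,dx\,dv .
$$
After a cutoff in $v$, the factor $\chi^2(x-S(v))$ is bounded in $H^k$. The weight $W_k$ at $\delta=1$ is at least $(1+|\xi|^2+|\eta|^2)^{-k}$. Lemma S3 at $\delta=1$ therefore yields
$$|\bar\mu|\lesssim\|f\|_{(1)}\le\delta^{-m/2}\|f\|_{(\delta)}.$$
The definition of $w$ gives $[\chi]\lesssim\delta^m$. Combining these bounds with (7) and (8),
$$
[\chi(G-\bar\mu)]\ge(c-C\delta-C\delta^{m/2})\|f\|_{(\delta)} .
$$

Fix $\delta$ small. Then $\mathbb E'\int\chi^2(G-\mu)^2dz_0\gtrsim\|f\|_*^2$ for every $\mu$. The variables $(z_0/\delta,z')$ range over a fixed bounded set, which proves the lower bound. ∎

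## S3 Proofs

**Proof of Lemma 1.** The reproducing kernel Hilbert space of $\kappa$ consists of smooth functions and is dense in $C^1([-1,2]^d)$. Indeed, a functional that annihilates it is a compactly supported distribution whose Fourier transform vanishes on a set of positive measure. That transform is entire, so the functional is zero.

Choose $\phi_0,\dots,\phi_d$ in this space, close in $C^1$ to $1,v_1,\dots,v_d$. Then $\phi_0>0$ and $\psi$ is close in $C^1$ to the identity, so part 1 holds. Gram–Schmidt orthonormalization, starting from $\phi_0$, changes $\psi$ only by an invertible affine map.

Expand the centered field in an orthonormal basis that begins with these functions. The coefficients $Z_0,\dots,Z_d$ are independent $\mathrm{Normal}(0,\Sigma)$ vectors, independent of the remaining field $A$. This gives part 3. The field $A$ is smooth and Gaussian, so Fernique's theorem gives part 2. ∎

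**Proof of Theorem 1.** Dividing $X$ by $\phi_0$ does not change $D$. Changing variables by $\psi$ then writes $Tf$ as $G_{A^\psi}(Z)$, with $f$ replaced by $f^\psi=(f\circ\psi^{-1})|\det\nabla\psi^{-1}|$. Here $A^\psi$ is $(A/\phi_0)\circ\psi^{-1}$ times a fixed cutoff equal to one on $\psi(\mathcal B)$.

We claim that $\|f^\psi\|_*\asymp\|f\|_*$. We have
$$\|f\|_*^2\asymp\sum_{\ell,j}\ell^{-d}\|f_{\ell j}\|^2_{-s,\ell},\qquad\|h\|^2_{s,\ell}\asymp\|h\|^2+\ell^{-2s}\|h\|_{H^s}^2.$$
Composition with $\psi^{\pm1}$, followed by a cutoff, is bounded on $L_2$ and on $H^s$. It is thus bounded for $\|\cdot\|_{s,\ell}$ uniformly in $\ell$, and duality proves the claim.

Let $M=\max(1,\|A^\psi\|_{C^{k_*}})$ and $N'=N(d+1)$. For $t\ge M$ we have $G_{A^\psi}(z)=G_{A^\psi/t}(z/t)$. Proposition S1 gives
$$
\int_{|z|\le t}G_{A^\psi}^2\lesssim t^{N'}\|f\|_*^2,\qquad\inf_\mu\int_{|z|\le RM}(G_{A^\psi}-\mu)^2\gtrsim\|f\|_*^2 .
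$$
Sum the first bound over $t=2^iM$, using the decay of the conditional density $\pi(z\mid A)$. This gives $\mathbb E(Tf)^2\lesssim\mathbb E(M^{N'})\|f\|_*^2$. The second bound gives
$$
\mathrm{Var}(Tf)\ge\mathbb E\,\mathrm{Var}(Tf\mid A)\gtrsim\mathbb E\Big\{\min_{|z|\le RM}\pi(z\mid A)\Big\}\|f\|_*^2 .
$$
The last expectation is positive and does not depend on $f$. ∎

**Proof of Corollary 1.** Centering $b$ changes $T_b\beta$ by a nonrandom quantity of size $O(|\int\beta|)=O(\|\beta\|_{H^{-s}})$. So assume $b$ is centered, with harmonic coefficients $b_{\ell j}\in\mathbb R^K$. Then $f_{\ell j}=b_{\ell j}^T\beta$.

The matrix $\sum b_{\ell j}b_{\ell j}^T$ is positive definite, and hence so is some finite partial sum. Keeping only those terms in $\|f\|_*$ gives the lower bound. The upper bounds follow because $\ell^m(\ell+|\xi|)^{-d-m}$ is at most $(1+|\xi|)^{-d}$, and also at most $\ell^m(1+|\xi|)^{-d-m}$. ∎

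**Proof of Theorem 2.** Define $\omega_J$ by (2) in part (b), and put $\omega_J=1$ in part (a). Choose powers of two $J\le J'$ with
$$
J^{2\alpha+2d+m}\omega_J\asymp n,\qquad J'\asymp J^{1+m/(2\alpha+d)} .
$$
We must show that the minimax risk is of order $J^{-2\alpha}$.

*The estimator.* Let $\mathcal S_J$ be the tensor-product splines of a fixed large degree on the uniform mesh of width $1/J$. Let $P_J$ be the $L_2$ projection onto $\mathcal S_J$. These spaces are nested and have dimension of order $J^d$. For $0\le t\le\max(\alpha,s)$ they satisfy the standard bounds (Schumaker, 2007)
$$
\|h-P_Jh\|\lesssim J^{-t}\|h\|_{H^t(\mathcal B)},\qquad\|P_Jh\|_{H^t(\mathcal B)}\lesssim J^t\|P_Jh\| .
$$
Apply duality to the first bound. For the second, pair $h$ with an extension of $P_Jh$ that is bounded in both $L_2$ and $H^s$. This yields
$$
\|h-P_Jh\|_{H^{-d/2}}\lesssim J^{-d/2}\|h-P_Jh\|,\qquad\|P_Jh\|^2\lesssim J^{2s}\int(J+|\xi|)^{-2s}|\hat h|^2 .\tag{9}
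$$

We treat (b) first. Let $V_J$ be the span of the functions $\varphi Y_{\ell j}$ with $\varphi\in\mathcal S_J$ and $\ell\le J$, and let $Q_J$ be the projection onto $V_J$. By (9) and Theorem 1, every centered $h$ satisfies
$$
\sum_{\ell\le J}\sum_j\ell^m\|P_Jh_{\ell j}\|^2\lesssim J^{d+m}\,\mathrm{Var}(Th).\tag{10}
$$

Fit (1) by least squares over $\mathbb R\times V_{J'}$, and call the fitted function $\tilde f$. Let $f_n$ be the projection of $Q_J\tilde f$ onto the unit ball of $L_2$. Fitting in the larger space keeps the approximation error at high angular degrees from contaminating the poorly observed low degrees.

*The design.* For $h\in V_{J'}$, the addition formula for spherical harmonics and the Cauchy–Schwarz inequality give
$$|Th|^2\lesssim\omega_{J'}\sum_{\ell,j}\ell^m\|h_{\ell j}\|^2.$$
By (10) at level $J'$, every $r=\mu+Th$ therefore satisfies $\sup r^2\le B_n\mathbb Er^2$, where $B_n\asymp\omega_{J'}J'^{\,d+m}$.

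The condition on $\alpha$ is equivalent to
$$(d+m)\Big(1+\frac m{2\alpha+d}\Big)<2\alpha+2d+m.$$
So $B_n\lesssim n^{1-\varepsilon}$ for some $\varepsilon>0$. Let $\mathcal E$ be the event that $n^{-1}\sum_ir(D_i)^2\ge\frac12\mathbb Er^2$ for all such $r$. The matrix Chernoff inequality (Tropp, 2012) gives
$$P(\mathcal E^c)\le(1+\dim V_{J'})e^{-n/(8B_n)}.$$
The loss is at most 4, so $\mathcal E^c$ contributes $o(1/n)$ to the risk.

*Bias and variance.* Put $g=f-Q_{J'}f$. The weight in $\|\cdot\|_*$ is at most $(\ell+|\xi|)^{-d}$. Use (9) for $\ell\le J'$, and bound the weight by $J'^{-d}$ for $\ell>J'$. Then
$$
\mathbb E(Tg)^2\lesssim J'^{-d}\|g\|^2\lesssim J'^{-d-2\alpha}\asymp J^{-2\alpha-d-m}.
$$

On $\mathcal E$, write $\tilde f-Q_{J'}f=h_1+h_2$, where $h_1$ and $h_2$ are the least squares fits to $Tg$ and to the errors. Least squares contracts the empirical norm. Hence (10) gives
$$\|Q_Jh_1\|^2\lesssim J^{d+m}n^{-1}\sum_i(Tg)(D_i)^2,$$
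and the right side has expectation $O(J^{-2\alpha})$.

For a unit $\varphi\in\mathcal S_J$ and $\ell\le J$, consider the functional $\mu+Th\mapsto\langle h_{\ell j},\varphi\rangle$. On $\mathcal E$, (10) shows that its squared norm relative to the empirical norm is $O(J^{d+m}\ell^{-m})$. So $\langle(h_2)_{\ell j},\varphi\rangle$ has conditional mean zero and conditional variance $O(J^{d+m}\ell^{-m}/n)$. Summing over an orthonormal basis of $V_J$,
$$
\mathbb E\|Q_Jh_2\|^21_{\mathcal E}\lesssim J^{2d+m}\omega_J/n\asymp J^{-2\alpha}.
$$
Together with $\|f-Q_Jf\|^2\lesssim J^{-2\alpha}$, this proves the upper bound in (b).

For (a), use $V_J=\mathcal S_J^K$. Corollary 1 and (9) give $\|P_J\beta\|^2\lesssim J^{d+m}\mathrm{Var}(T_b\beta)$ in place of (10), and they give the same bound on the approximation error. The bound $|T_b\beta|\lesssim\|\beta\|$ replaces the addition formula. The rest is unchanged.

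*Lower bounds.* Take $\Psi\in C_c^\infty((0,1)^d)$ with $\|\Psi\|=1$ and vanishing moments up to order $\lceil s\rceil$. Consider the functions $\Psi_i=J^{d/2}\Psi(J\cdot-i)$, $i\in\mathbb Z^d$, that are supported in $[1/4,3/4]^d$. There are of the order of $J^d$ of them, and their supports are disjoint. Scaling and interpolation give
$$\|\Psi_i\|_{H^{-s}}\lesssim J^{-s},\qquad\Big\|\sum_ic_i\Psi_i\Big\|_{H^t}^2\lesssim J^{2t}\sum_ic_i^2\quad(t\ge0).$$

For (b), take $\mu=0$ and
$$
f=\sum_i\sum_{\ell\le J}\sum_j\pm\,a_\ell\Psi_iY_{\ell j},\qquad a_\ell^2=\frac{c_0J^{d+m}}{n\ell^m},
$$
with arbitrary signs. The squared coefficients sum to a quantity of order $c_0J^{2d+m}\omega_J/n\asymp c_0J^{-2\alpha}$. So $f\in\mathcal F_\alpha$ when $c_0$ is small.

Changing one sign gives a Kullback–Leibler divergence of $2na_\ell^2\,\mathbb E\{T(\Psi_iY_{\ell j})\}^2/\sigma^2$. By Theorem 1 this is $O(c_0)$. Assouad's lemma (Tsybakov, 2009) then bounds the risk below by a constant times the sum of the squared coefficients.

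For (a), let $c$ be a unit vector such that $c^Tb$ is regular. Use $\beta=\sum_i\pm a_1\Psi_ic$ with $a_1^2=c_0J^{d+m}/n$, and apply Corollary 1 to the feature $c^Tb$. The argument is otherwise the same.

This last argument bounds $\mathbb E\sum_i\langle\beta_n-\beta,\Psi_ic\rangle^2$ from below. By duality and Corollary 1, that sum is at most $CJ^{2s}$ times the squared prediction error. So every fitted linear model has worst-case squared prediction risk $\gtrsim J^{-2\alpha-2s}\asymp\epsilon_n'^2$. ∎

**Proof of Theorem 3.** We first obtain a Hellinger rate and then invert it on a sieve, in the manner of Knapik and Salomond (2018). Put $J=n^{1/(2\alpha+2d+m)}$, so that $\epsilon_n'=J^{-\alpha-s}$ and $n\epsilon_n'^2=J^d$. Let $L_n$ denote a fixed power of $\log n$, which may change from line to line.

*Prior mass.* Let $\beta_J$ be the convolution of $\beta_0$ with $J^d\chi_0(J\cdot)$. Here $\chi_0$ is a real Schwartz kernel whose Fourier multiplier equals one near the origin and vanishes outside the unit ball. Then $\|\beta_J-\beta_0\|_{H^{-s}}\lesssim\epsilon_n'$. Since the support of $\beta_0$ is interior, the $L_2$ norm of $\beta_J$ outside $\mathcal B$ decays faster than any power of $J$. Corollary 1 gives $\mathbb E\{T_b(\beta_J-\beta_0)\}^2\lesssim\epsilon_n'^2$.

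Let $a\in[J,2J]$. The spectral density of the prior is then at least $cJ^{-d}$ on $\{|\xi|\le J\}$. So $\beta_J$ has squared reproducing kernel norm $O(J^d)$. By Lemma 4.6 of van der Vaart and van Zanten (2009), for $a\ge1$ and small $\varepsilon$, each component of the process has supremum norm at most $\varepsilon$ with probability at least $\exp\{-Ca^d\log^{d+1}(a/\varepsilon)\}$.

By the Cameron–Martin inequality, the event
$$
\sup_{\mathcal B}|\tilde\beta-\beta_J|\le\epsilon_n',\qquad\lambda\le\epsilon_n',\qquad|\mu-\mu_0|\le\epsilon_n'
$$
has prior probability at least $\exp(-CJ^d\log^{d+1}n)$. On this event $r-r_0$ is bounded and $\mathbb E(r-r_0)^2\lesssim\epsilon_n'^2$. Hence the first two moments of the log-likelihood ratio of one observation are $O(\epsilon_n'^2)$.

*Sieve.* Let $a_n^d=C_2J^d\log^{d+1}n$ with $C_2$ large. Partition $\mathcal B$ into cubes of side $h=1/\lceil4a_n\rceil$. Given $a$, the process has entire paths, and its Taylor coefficient with multi-index $i$ has standard deviation at most $(2a)^{|i|}$.

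Define the sieve by requiring that $|\mu|\le n$, that $a\le a_n$, and that each such coefficient at each cube center is at most $n(1+|i|)(2a_n)^{|i|}$ in modulus. Gamma and Gaussian tail bounds show that its complement has prior mass at most $e^{-ca_n^d}$.

On the sieve, $\tilde\beta$ is uniformly within $n^{-2}$ of a piecewise polynomial of degree $k_n\asymp\log n$, whose rescaled coefficients are $O(n)$. The map $(x,\lambda)\mapsto h_\lambda(x)$ is Lipschitz. So the Hellinger entropy of the sieve at radius $1/n$ is at most $L_nJ^d$.

These are the prior mass, remaining mass and entropy conditions of Theorems 8.9 and 8.20 of Ghosal and van der Vaart (2017). Those theorems show that the posterior concentrates on the part of the sieve within Hellinger distance $L_n\epsilon_n'$ of the truth.

Fix a parameter in that set. Put $\Delta=\beta-\beta_0$, $E=\{\mathbb E(r-r_0)^2\}^{1/2}$ and $M=\sup|r-r_0|<\infty$. The squared Hellinger distance is comparable to $\mathbb E\min\{1,(r-r_0)^2\}$. Therefore
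$$
E\le L_n\epsilon_n'(1+M).\tag{11}
$$

*Inversion.* We have $|\beta-\tilde\beta|\le\lambda$ and $h\le1/J$. So $\Delta=p+\Delta'$, where $p$ is a piecewise polynomial of degree $k_n$ and $\|\Delta'\|\lesssim\lambda+J^{-\alpha}$.

In coordinates $x\in[-1,1]^d$ on each cube, put
$$\varphi=p\prod_{j=1}^d(1-x_j^2)^{\lceil s\rceil}.$$
Then $\varphi\in H^{\lceil s\rceil}(\mathbb R^d)$ and $\|\varphi\|\le\|p\|$. Markov's inequality for polynomials and interpolation give $\|\varphi\|_{H^s}\le L_nJ^s\|p\|$.

On the reference cube, $\sup|p|^2\lesssim k_n^{2d}\int|p|^2$. So a boundary layer of width $ck_n^{-2d}$ carries at most half of $\int|p|^2$. It follows that $\langle p,\varphi\rangle\ge\|p\|^2/L_n$.

Now write $\langle p,\varphi\rangle=\langle\Delta,\varphi\rangle-\langle\Delta',\varphi\rangle$. Corollary 1 gives $\|\Delta\|_{H^{-s}}\lesssim E$. Hence
$$
\|\Delta\|\le L_n(J^sE+J^{-\alpha}+\lambda).\tag{12}
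$$

Since $b$ is bounded, $M\lesssim E+\|\Delta\|$. By (11) and (12),
$$M\le L_n\{1+J^{-\alpha}(1+M)\}.$$
As $L_nJ^{-\alpha}\to0$, we obtain $M\le L_n$. Substituting this into (11) and then (12) proves both assertions. ∎
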